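# Sharp iteration counts of the general modulus-based matrix splitting method for a quasi-complementarity model problem with random data

Claude

*Autonomous unpublished manuscript*

**Abstract:** The general modulus-based matrix splitting (GMMS) method of Zhou, Shen, Yang and Shi rests on the principle that a faster inner iteration gives a faster outer iteration. We ask how large the gain is for typical data. We keep their five-point Laplacian of order $n$, drop the term $\Psi$, and draw the entries of $q$ independently from a bounded law that has positive mean and takes both signs. Let the obstacle mapping be zero, the parameter matrices scalar with ratio $\omega\ge4$, and the AOR parameters such that $0\le\beta\le\alpha\le1$. Then the number of outer steps needed for a fixed $\ell^1$ accuracy, from the worst initial vector in $[0,\log^{3/2}n]^n$, is asymptotic in probability to $\log^2n/(4\pi j_0^2\kappa\nu)$. Here $j_0$ is the first zero of the Bessel function of order zero, $\kappa$ is explicit in the parameters, and $\nu$ is explicit in the law. Their arctangent obstacle leaves the solution unchanged but reverses the ranking of the methods. From the zero vector, the Jacobi method with $\omega=4$ obeys the same formula. The Gauss–Seidel method needs at least $cn^2$ steps for any fixed number of inner steps, provided that the support of the law contains a neighbourhood of zero.

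**Keywords:** quasi-complementarity problem; modulus-based iteration method; matrix splitting; average-case analysis

**Mathematics Subject Classification:** 65F10, 90C33, 60K37

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and two mappings $\Phi,\Psi$ of $\mathbb R^n$, the quasi-complementarity problem (QCP) asks for a vector $z$ with
$$w=Az+q+\Psi(z)\ge0,\qquad z-\Phi(z)\ge0,\qquad w^T(z-\Phi(z))=0.\tag{1.1}$$
The choice $\Psi=0$ gives the implicit complementarity problem (ICP), and $\Phi=\Psi=0$ gives the linear complementarity problem (LCP).

Modulus-based matrix splitting methods were introduced for the LCP by Bai [1], and Li [10] added a second diagonal parameter matrix. They were carried over to the ICP in [7, 12] and to the QCP in [13]. Zhou, Shen, Yang and Shi [14] combined these ideas in the following method.

**Method 1.1.** [14] (GMMS) Choose positive diagonal matrices $\Omega_1,\Omega_2$, a splitting $A\Omega_1=M_{\Omega_1}-N_{\Omega_1}$ and a number $J\ge1$ of inner steps. Given $z^k$, let $w^k=Az^k+q+\Psi(z^k)$.

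1. Set $v^0=\frac12\big(\Omega_1^{-1}(z^k-\Phi(z^k))-\Omega_2^{-1}w^k\big)$.
2. For $0\le i<J$, solve
$$(\Omega_2+M_{\Omega_1})v^{i+1}=N_{\Omega_1}v^i+(\Omega_2-A\Omega_1)|v^i|-A\Phi(z^k)-\Psi(z^k)-q.$$
3. Set $z^{k+1}=\Omega_1(|v^J|+v^J)+\Phi(z^k)$.

The stopping test uses $\mathrm{RES}(z)=|w^T(z-\Phi(z))|$.

The convergence conditions in these papers do not involve $q$. For the five-point Laplacian and the Jacobi or Gauss–Seidel splitting, a contraction factor valid for all $q$ is $1-O(1/n)$. Yet Experiment 1 of [14], which uses this matrix, $\Phi=\arctan$, a small sine term and one periodic vector $q$, reports at most 16 steps for $n=230400$. The theorems of [14] do not cover this experiment, since they require the Lipschitz constant of $\Phi$ to be less than one. This suggests a question: *for a typical $q$, exactly how much does a faster inner iteration gain, and does the arctangent matter?*

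We answer it for $\Psi=0$, scalar parameter matrices, and independent bounded data with positive mean and both signs.

- For $\Phi=0$ and parameters in the range (2.2), we determine the first-order asymptotics, including the constant, of the number of steps needed to reduce the $\ell^1$ error from the worst initial vector in a large box (Theorems 3.1 and 3.2). The parameters enter through one number $\kappa$, and Gauss–Seidel is the best method in this range.
- For the Jacobi case defined in Remark 2.1, the same formula holds from $z^0=0$. It holds also for the test RES and for $\Phi=\arctan$ (Theorem 3.3).
- For $\Phi=\arctan$ and $z^0=0$, Gauss–Seidel needs at least $cn^2$ steps to reach a fixed $\ell^1$ accuracy, if the support of the law contains a neighbourhood of zero (Theorem 3.4).

The closest earlier work is in probability. The projected Jacobi iteration is parallel toppling of the divisible sandpile [3]. Its stabilization for independent data was studied in [3, 9], and its critical growth in [2]. For the related parking model, stretched exponential bounds with unmatched constants were proved in [4], in the plane at low density. The idea that the slowest decay takes place in a rare disc, selected by the Faber–Krahn inequality, comes from the theory of independent random traps [5, 11].

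Here the traps form the active set of the solution. They are dependent, and their complement can percolate [2]. As in [4], we apply a Chernoff bound to connected sets. The main new step, Lemma 3.2, reduces the estimate to sets with small boundary and so gives the exact exponent for every positive mean. It also yields the exact relaxation constant of the subcritical planar sandpile (Corollary 3.1). We know of no earlier determination of either constant.

Section 2 describes the model problem and Section 3 contains the analysis. Section 4 compares the methods, and Section 5 concludes.

## 2. The GMMS iteration method for the model problem

Let $\Lambda=\{1,\dots,m\}^2$, $n=m^2$ and $\ell=\log n$. Vectors on $\Lambda$ are extended by zero to $\mathbb Z^2$. Let
$$A=4I-L-L^T,\qquad (Lf)(x)=f(x-(1,0))+f(x-(0,1)).$$
We take $\Psi=0$, and either $\Phi=0$ or $\Phi=\arctan$ componentwise. In both cases $g(t)=t-\Phi(t)$ is strictly increasing and $g(0)=0$. Hence (1.1) has the same unique solution $z^*$ as the LCP. We write $w^*=Az^*+q$ and $F=\{z^*>0\}$.

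Throughout, the $q(x)$ are independent and have a fixed common law on $[-1,1]$ with
$$\bar q=\mathbb E\,q(x)>0,\qquad \mathbb P(q(x)<0)>0.\tag{2.1}$$
Note that $0\le w^*\le1$. We take $\Omega_i=\omega_iI$ and $\omega=\omega_2/\omega_1$, and use the AOR splitting $M_{\Omega_1}=\omega_1M$ with $M=(4I-\beta L)/\alpha$ and $\alpha>0$. Except in Theorem 3.4, we assume
$$\omega\ge4,\qquad 0\le\beta\le\alpha\le1.\tag{2.2}$$
The Jacobi method (GMJ) has $(\alpha,\beta)=(1,0)$, and the Gauss–Seidel method (GMGS) has $(\alpha,\beta)=(1,1)$.

With $y^i=2\omega_1v^i+\Phi(z^k)$ and $P=I-A/\omega$, Method 1.1 becomes
$$\begin{aligned}y^0&=Pz^k-q/\omega,\\(\omega+M)y^{i+1}&=(M-\omega)y^i+2(\omega-A)\max\{y^i,\Phi(z^k)\}-2q,\\ z^{k+1}&=\max\{y^J,\Phi(z^k)\}.\end{aligned}\tag{2.3}$$

Let $0<\varepsilon\le1$ satisfy $\log(1/\varepsilon)=O(\log n)$. Denote by $\mathrm{IT}_{\rm res}(z^0)$ the least $k\ge1$ with $\mathrm{RES}(z^k)<\varepsilon$, and by $\mathrm{IT}_{\rm err}(z^0)$ the least $k\ge1$ with $\|z^k-z^*\|_1<\varepsilon$. With $j_0=2.4048\ldots$, define
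$$\lambda_*=\pi j_0^2,\qquad \nu=-\log\min_{\theta>0}\mathbb E\,e^{-\theta q(x)},\qquad \kappa=\frac1\omega+\frac{2J}{\omega+(4-2\beta)/\alpha},$$
$$\Theta=\max_{0\le v\le\ell}v\Big(\log\frac n\varepsilon-v\Big),\qquad k_*=\frac{\Theta}{\kappa\lambda_*\nu}.\tag{2.4}$$
By (2.1), $0<\nu<\infty$. We have $\Theta=\frac14\log^2(n/\varepsilon)$ if $\varepsilon\ge1/n$, and $\Theta=\log n\log(1/\varepsilon)$ otherwise.

**Remark 2.1.** We call $M=\omega I$ the *Jacobi case*. It includes GMJ with $\omega=4$. If $\Phi=0$, an outer step then consists of $J+1$ sweeps $z\mapsto(Pz-q/\omega)^+$, and $\kappa=(J+1)/\omega$. In the proofs for this case we count single sweeps, that is, we set $J=0$.

Let $\mathcal A,\mathcal M,\mathcal P$ be the operators on $\mathbb Z^2$ with the stencils of $A,M,P$. Put
$$\mathcal T=(\omega+\mathcal M)^{-1}(\omega+\mathcal M-2\mathcal A),\qquad \mathcal G=\mathcal T^J\mathcal P.$$
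Condition (2.2) gives $\mathcal P\ge0$, $(\omega+\mathcal M)^{-1}\ge0$ and
$$|\mathcal M-\omega|\le\omega+\mathcal M-2\mathcal A\tag{2.5}$$
entrywise. So $\mathcal G$ is the transition kernel of a random walk $(Z_i)$ whose steps have exponential tails. Its symbol is $\hat{\mathcal G}(\xi)=1-\kappa|\xi|^2+O(|\xi|^3)$, so the steps have mean zero and covariance $2\kappa I$. Outside the Jacobi case, one of $\mathcal P,\mathcal T$ charges the origin and its four neighbours. Therefore $|\hat{\mathcal G}(\xi)|<1$ on $[-\pi,\pi]^2\setminus\{0\}$.

**Lemma 2.1.** *Let $\Phi=0$, $e^k=z^k-z^*$, $H\ge1$ and $S_H=1_\Lambda\,(1-w^*/(\omega H))$. If $\|e^k\|_\infty\le H$, then $|e^{k+1}|\le S_H\mathcal G|e^k|$. In particular, $\|e^k\|_\infty$ and $\|e^k\|_1$ are nonincreasing.*

*Proof.* The vector $y^*=z^*-w^*/\omega$ is fixed by the inner step, and $(y^*)^+=z^*$. Put $d^i=y^i-y^*$, so that $d^0=Pe^k$. Write $(y^i)^+-z^*=\Sigma_id^i$ with $\Sigma_i$ diagonal and $0\le\Sigma_i\le I$. Then
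$$(\omega+M)d^{i+1}=(\omega+M-2A)\Sigma_id^i+(M-\omega)(I-\Sigma_i)d^i.\tag{2.6}$$
By (2.5), $|d^{i+1}|\le\mathcal T|d^i|$, whence $|d^J|\le\mathcal G|e^k|\le H$. Finally, $|e^{k+1}|\le(|d^J|-w^*/\omega)^+\le S_H|d^J|$. □

## 3. Convergence analysis

For $D\subset\mathbb Z^2$, let $\partial D$ be its edge boundary and $f(D)=\sum_{x\in D}f(x)$. A subscript $D$ on an operator denotes the principal submatrix. The gradient $\nabla f$ lists the differences of $f$ along edges, $\|\cdot\|$ is the Euclidean norm, and $B_r=\{x\in\mathbb Z^2:|x|<r\}$. We write $\mathcal K=I-\mathcal A/8$.

"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. The constants $c,C>0$ may depend on the law, the method and small parameters already fixed. Constants in $O(\gamma)$ and $O(\sqrt\eta)$ do not depend on these small parameters.

Besides Hoeffding's inequality and Donsker's invariance principle, we use the following standard facts. See [8] for (F2) and [6] for (F4).

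- **(F1)** Faber–Krahn: $\int|\nabla u|^2\ge\lambda_*|D|^{-1}\int u^2$ for $u\in H_0^1(D)$ and open $D\subset\mathbb R^2$. Also, the least eigenvalue of $\mathcal A_{B_R}$ is $(j_0^2+o(1))/R^2$.
- **(F2)** We have $\sum_x\mathcal K^t(0,x)^2\le C/t$ and $\|\nabla\mathcal K^tf\|_1\le Ct^{-1/2}\|f\|_1$. Outside the Jacobi case, $t\mathcal G^t(0,x)-(4\pi\kappa)^{-1}e^{-|x|^2/(4\kappa t)}\to0$ uniformly in $x$.
- **(F3)** Comparison: suppose that $\bar z\ge0$, that $\mathcal A\bar z+q\ge0$ on $Q\subset\Lambda$, and that $\bar z\ge z^*$ on the outer boundary of $Q$. Then $\bar z\ge z^*$ on $Q$. In particular, $z^*$ is nonincreasing in $q$.
- **(F4)** Harris: increasing events of independent variables are positively correlated.

**Lemma 3.1.** *If $u$ is supported on at most $V$ sites, then $\|u\|^2\le(1+o(1))V\|\nabla u\|^2/\lambda_*$ as $V\to\infty$.*

*Proof.* We may assume $u\ge0$, $\|u\|=1$ and $\|\nabla u\|^2\le\lambda_*/V$. Cut the grid squares by parallel diagonals and let $\tilde u$ be the piecewise linear interpolant. Its Dirichlet integral is $\|\nabla u\|^2$, and its $L^2$ distance from the piecewise constant interpolant is at most $CV^{-1/2}$. Hence $(\tilde u-V^{-2/3})^+$ has norm at least $1-CV^{-1/6}$ and is positive on an area of at most $V+CV^{1/3}$. Apply (F1). □

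Extend $q$ to an independent field on $\mathbb Z^2$. Let $W=w^*$ on $\Lambda$ and $W=1$ elsewhere, so that $\mathcal Az^*+q\le W$. For $\delta\in(0,1)$, let $X_V$ be the union of all finite connected sets $D$ with
$$|D|\ge V,\qquad W(D)+|\partial D|\le\delta|D|.\tag{3.1}$$

**Lemma 3.2.** *For every $\gamma\in(0,\frac14)$ there is $\delta>0$ such that $\mathbb P(x\in X_V)\le e^{-(1-\gamma)\nu V}$ for all $x$, $V$ and $m$.*

*Proof.* Let $D\ni x$ satisfy (3.1). Define $h$ by $h=1$ on $D$, $h=0$ off $D\cup F$, and $\mathcal Ah=0$ on $F\setminus D$. Then $0\le h\le1$. The function $\mathcal Ah$ is nonnegative on $D$, with sum at most $|\partial D|$. It is nonpositive elsewhere, and its total sum is zero. Since $W=0$ on $F$ and $z^*\mathcal Ah\ge0$,
$$\|\mathcal Ah\|_1\le2\delta\|h\|_1,\qquad \langle h,q\rangle\le\langle h,W\rangle-\langle\mathcal Ah,z^*\rangle\le W(D)\le\delta\|h\|_1.$$
Write $h=\mathcal K^th+(h-\mathcal K^th)$ with $t=\lceil\delta^{-2/3}\rceil$. By (F2),
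$$\|\nabla h\|_1\le(Ct^{-1/2}+t\delta)\|h\|_1\le C\delta^{1/3}\|h\|_1$$
with an absolute constant $C$. Hence $\langle h,q\rangle+\delta^{-1/6}\|\nabla h\|_1\le C\delta^{1/6}\|h\|_1$.

Each of these three terms is an integral over the level sets of $h$. So some $D'=\{h>s\}$ with $0<s<1$ satisfies
$$q(D')+\delta^{-1/6}|\partial D'|\le C\delta^{1/6}|D'|.\tag{3.2}$$
The set $D'$ contains $D$, and it is connected by the maximum principle.

Let $\theta$ attain the minimum defining $\nu$, and put $p=1-\exp(-\theta\delta^{-1/6})$. For a fixed $D'$, Chernoff's bound shows that (3.2) has probability at most
$$e^{-(\nu-C\theta\delta^{1/6})|D'|}(1-p)^{|\partial D'|}.$$
The numbers $p^{|D'|}(1-p)^{|\partial D'|}$ sum to at most one over connected sets $D'\ni x$. Indeed, each is at most the probability that $D'$ is the cluster of $x$ in site percolation with parameter $p$. For small $\delta$ it follows that
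$$\mathbb P(x\in X_V)\le\big(p^{-1}e^{-\nu+C\theta\delta^{1/6}}\big)^V\le e^{-(1-\gamma)\nu V}.\qquad\square$$

From now on $\delta$ is chosen in this way.

**Lemma 3.3.** *For large $V$ and every $f\in\ell^2(\mathbb Z^2)$,*
$$\|f\|^2\le(1+\gamma)\frac V{\lambda_*}\|\nabla f\|^2+C\langle W+1_{X_V},f^2\rangle.$$

*Proof.* We may assume that $f\ge0$ has finite support, that $\|f\|=1$, and that $\|\nabla f\|^2\le\lambda_*/V$. Let $E_t$ be the union of the components of $\{f>t\}$ that have at least $V$ sites. These sets decrease with $t$. Put $f_1=\int_0^\infty1_{E_t}\,dt$ and $f_2=f-f_1$.

Every component $D$ of $E_t$ satisfies $\delta|D|\le|\partial D|+W(D)+|D\cap X_V|$. Summing over $D$ and integrating against $2t\,dt$ gives
$$\delta\|f_1\|^2\le\|\nabla(f^2)\|_1+\langle W+1_{X_V},f^2\rangle\le CV^{-1/2}+\langle W+1_{X_V},f^2\rangle.$$

The indicator of $\{f>t\}\setminus E_t$ jumps only across $\partial\{f>t\}$, so $|\nabla f_2|\le|\nabla f|$. If $f_2>0$ at adjacent sites $x,x'$, then $f_1(x)=f_1(x')$. Otherwise, say, there is a level $t$ with $f_1(x)<t<\min\{f(x),f_1(x')\}$. Then $x'\in E_t$, hence $x\in E_t$, a contradiction.

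Thus $f_1$ is constant on each component of $\{f_2>0\}$. For $t$ slightly above that constant, the component lies in $\{f>t\}\setminus E_t$, so it has fewer than $V$ sites. Lemma 3.1, applied to each component, gives $\|f_2\|^2\le(1+o(1))V\|\nabla f\|^2/\lambda_*$. Insert both bounds in $1\le(1+\gamma/2)\|f_2\|^2+C\|f_1\|^2$ and absorb the term $CV^{-1/2}$. □

**Lemma 3.4.** *There is a constant $C_0$ with the following property. Let $V$ be large, $H\ge1$ and $k\ge1$. If $x\in\Lambda$ has distance more than $C_0k$ from $X_V\cap\Lambda$, then*
$$(S_H\mathcal G)^k1(x)\le Cke^{-k\mu},\qquad \mu=\min\{(1-3\gamma)\kappa\lambda_*/V,\ c/H\}.$$

*Proof.* Let $Y=\Lambda\setminus X_V$ and $\Xi=1_YS_H^{1/2}$. We first show that $\|\Xi\mathcal G\Xi\|\le e^{-\mu}$. Take a unit vector $f$ supported in $Y$, and put $u=\Xi f$ and $b=\langle W,f^2\rangle$. Then $\|u\|^2=1-b/(\omega H)$.

In the Jacobi case, $\langle u,\mathcal Gu\rangle=1-b/(\omega H)-\kappa\|\nabla u\|^2$, while Lemma 3.3 gives $1\le(1+\gamma)V\|\nabla u\|^2/\lambda_*+Cb$. So $\langle u,\mathcal Gu\rangle\le1-\mu$. This suffices, because $\Xi\mathcal G\Xi$ is symmetric and entrywise nonnegative.

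In the other cases, put $\mathcal E=\|u\|^2-\|\mathcal Gu\|^2$. Split $u=u_1+u_2$, where $u_1$ carries the frequencies in a small fixed neighbourhood of zero. The properties of $\hat{\mathcal G}$ give $\|\nabla u_1\|^2\le(1+\gamma)\mathcal E/(2\kappa)$ and $\|u_2\|^2\le C\mathcal E$. Also $\langle W+1_{X_V},u_1^2\rangle\le2b+4\|u_2\|^2$. Lemma 3.3, applied to $u_1$, yields
$$1\le\Big(\frac{(1+\gamma)^2V}{2\kappa\lambda_*}+C\Big)\mathcal E+Cb.$$
Hence $1-\|\mathcal Gu\|^2=\mathcal E+b/(\omega H)\ge2\mu$, as required.

Finally, $(S_H\mathcal G)^k1(x)=\mathbb E_x\prod_{i<k}S_H(Z_i)$. For large $C_0$, the paths that leave the ball of radius $C_0k$ about $x$ have probability at most $e^{-k}$. All other paths of nonzero weight stay in $Y$. They contribute at most $e^{-(k-1)\mu}$ times the Euclidean norm of the indicator of the ball. □

**Lemma 3.5.** *We have $\mathbb E\,z^*(x)\le C$ uniformly in $m$ and $x$. Moreover, w.h.p. $\|z^*\|_\infty\le C\ell\log\ell$.*

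*Proof.* Use the Jacobi case with $\omega=8$, where $\mathcal G=\mathcal K$. On $F$ we have $S_1=1$ and $z^*=-A_F^{-1}q$. The Neumann series gives $z^*\le\sum_{k\ge1}(S_1\mathcal K)^k1$.

By Lemmas 3.2 and 3.4 with $V=\sqrt k$, the $k$th term has expectation at most $Ck^2e^{-c\sqrt k}$. For $V=2\ell/\nu$, the set $X_V\cap\Lambda$ is empty w.h.p., and the $k$th term is then at most $\min\{1,Cke^{-ck/\ell}\}$. Summation proves both claims. □

We next construct the slow regions. Fix $\eta\in(0,\frac1{10})$ and a small $\sigma>0$. For an integer $R$, put
$$s=\lfloor\sqrt R\rfloor,\qquad \tilde q=\mathcal K^sq,\qquad \chi=\tfrac18\sum_{t<s}\mathcal K^tq.$$
Then $q=\tilde q+\mathcal A\chi$ and $|\chi|\le s/8$. A *window* is a translate of $B_{2R^7}$ contained in $\Lambda$, and we use its centre as the origin. It is *good* if
$$\tilde q\le-\sigma\ \text{ on }B_{(1+2\eta)R},\qquad \tilde q\ge-3\sigma\ \text{ on }B_{R^7},\qquad \tilde q\ge\bar q/2\ \text{ on }B_{R^7}\setminus B_{(1+4\eta)R}.$$

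**Lemma 3.6.** *For each sufficiently small $\sigma$ there is $R_0$ such that a window with $R\ge R_0$ is good with probability at least $e^{-(1+8\eta)\nu\pi R^2}$. Moreover, w.h.p. there are at least $ne^{-(1+9\eta)\nu\pi R^2}$ disjoint good windows for every $R\ge R_0$ with $\nu\pi R^2\le(1-10\eta)\ell$.*

*Proof.* Tilt the law exponentially on $B_{(1+3\eta)R}$ so that its mean becomes $-2\sigma$. By (F2) and Hoeffding's inequality, the tilted probability that the window is not good is at most $CR^{14}e^{-cs}$. The relative entropy per tilted site tends to $\nu$ as $\sigma\to0$, and $(1+3\eta)^2<1+7\eta$. The law of large numbers for the log-likelihood ratio now gives the first claim.

There are at least $cn/R^{14}$ disjoint windows, and they are independent. The expected number of good ones is at least twice the asserted number, which is itself at least $n^\eta$. Chebyshev's inequality and a union bound over $R$ finish the proof. □

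In a good window, put $r=(1+2\eta)R$ and $\zeta=\frac\sigma4(r^2-|x|^2)-\chi-s$. Then
$$\mathcal A\zeta+q\le0\ \text{ on }B_r,\qquad \zeta\le0\ \text{ off }B_r,\qquad \zeta\ge cR^2\ \text{ on }B_{(1+\eta)R}.\tag{3.3}$$
In particular, $z^*\ge\zeta$ by the maximum principle.

Let $v_*=\min\{\ell,\frac12\log(n/\varepsilon)\}$ be the maximizer in (2.4). Let $R_*$ be the largest integer with $\nu\pi R_*^2\le(1-10\eta)v_*$, where $\eta\le\gamma$. For a sufficiently large $C_1$ independent of $\gamma$,
$$n\exp\Big\{-(1+O(\gamma))\Big(\nu\pi R_*^2+\frac{\kappa j_0^2k}{R_*^2}\Big)\Big\}\ge\varepsilon n^\gamma\qquad\text{for }k\le(1-C_1\gamma)k_*.\tag{3.4}$$
Indeed, at $k=k_*$ the inner bracket is $(1+O(\gamma))\log(n/\varepsilon)$, and its second term is at least $\ell/2$.

### 3.1. The case of the zero mapping

Let $\mathcal B=[0,\ell^{3/2}]^n$. This box contains $0$ and, w.h.p., $z^*$.

**Theorem 3.1.** *Assume (2.1), (2.2) and $\Phi=0$. For every $\gamma_0>0$, w.h.p. all $z^0\in\mathcal B$ satisfy*
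$$\mathrm{IT}_{\rm err}(z^0)\le(1+\gamma_0)k_*\qquad\text{and}\qquad\mathrm{IT}_{\rm res}(z^0)\le(1+\gamma_0)k_*.$$

*Proof.* Take $H=\ell^{3/2}$ and $V=2\ell/\nu$. W.h.p. $X_V\cap\Lambda$ is empty, and Lemmas 2.1 and 3.4 give $\|e^k\|_\infty\le CHke^{-ck/H}$. So $\|e^{k_0}\|_\infty\le1$ for $k_0=\lceil\ell^{7/4}\rceil=o(k_*)$. From then on we use $H=1$.

Put $v_i=i\gamma\ell$ and $V_i=v_i/\nu$ for $0\le i\le N$, where $N$ is the least integer with $N\gamma(1-\gamma)>1+\gamma$. By Lemma 3.2 and Markov's inequality, w.h.p.
$$|X_{V_i}\cap\Lambda|\le n^{1+\gamma}e^{-(1-\gamma)v_i}\qquad(1\le i\le N).$$
In particular, $X_{V_N}\cap\Lambda$ is empty.

Classify $x\in\Lambda$ by the least $i\ge1$ for which its distance from $X_{V_i}\cap\Lambda$ exceeds $C_0k$. Class $i$ has at most $Ck^2n^{1+\gamma}e^{-(1-\gamma)v_{i-1}}$ sites. Lemma 3.4 therefore gives
$$\|e^{k_0+k}\|_1\le Ck^3n^{1+O(\gamma)}\max_{1\le i\le N}\exp\Big\{-v_i-(1-3\gamma)\frac k{k_*}\frac\Theta{v_i}\Big\}.$$
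Since $v_i\le(1+O(\gamma))\ell$, for small $\gamma$ we have
$$\Theta/v_i\ge\ell/5,\qquad v_i+\Theta/v_i\ge\log(n/\varepsilon)-O(\gamma)\ell.$$
Hence the error is at most $\varepsilon n^{-\gamma}$ after $(1+O(\gamma))k_*$ steps, and it remains so.

Finally, $0\le g(z)\le z$ for $z\ge0$, and $w=w^*+A(z-z^*)$. For either choice of $\Phi$ it follows that
$$\mathrm{RES}(z)\le(1+8\|z\|_\infty)\|z-z^*\|_1.\tag{3.5}$$
As $\|z^k\|_\infty\le2\ell^{3/2}$, the bound for $\mathrm{IT}_{\rm res}$ follows too. □

**Theorem 3.2.** *Under the assumptions of Theorem 3.1,*
$$\frac1{k_*}\sup_{z^0\in\mathcal B}\mathrm{IT}_{\rm err}(z^0)\longrightarrow1\quad\text{in probability}.$$

*Proof.* Only the lower bound remains. In the Jacobi case it is contained in Theorem 3.3 below, so we exclude that case. The iteration need not be monotone, and we must rule out cancellation.

Let $R=R_*$. Let $\varphi$ be the first Dirichlet eigenfunction of the disc of radius $R$, with $\varphi(0)=1$, sampled on $B_R$ and extended by zero. Take $z^0=z^*+e^0$, where $e^0$ is the sum of the translates of $\varphi$ to the good windows of Lemma 3.6. W.h.p. $z^0\in\mathcal B$, and all $e^k$ and $d^i$ are bounded by one. We work in one good window, and regard $S_1(x)$ as the probability that the walk survives a visit to $x$.

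*Step 1: the walk dies quickly outside $B_R$.* Choose a smooth $\psi\ge0$ equal to $4-|x|^2$ for $|x|\le1+5\eta$ and to zero for $|x|\ge1+6\eta$. Put
$$b(x)=\sigma R^2\psi(x/R)+R^{-11}|x|^2.$$
If $\sigma$ is small in terms of $\eta$, then $\mathcal Ab+\tilde q>0$ on $B_{R^7}$. On that set,
$$\mathcal A(z^*+\chi)=w^*-\tilde q.\tag{3.6}$$
So $z^*+\chi-b$ cannot have a maximum in $F\cap B_{R^7}$. At all other sites $z^*\le b$, because $\|z^*\|_\infty\le R^3$ by Lemma 3.5. Hence $z^*\le b+s/4$ everywhere, and $z^*\le s$ for $(1+6\eta)R\le|x|\le2R^5$.

Sum (3.6) over a square $Q$ of side $\lfloor R^{2/3}\rfloor$ in this annulus. We get
$$w^*(Q)\ge\bar q|Q|/2-Cs|Q|^{1/2}\ge\bar q|Q|/3.$$
By (F2), a walk started in $Q$ dies within $|Q|+1$ steps with probability at least $c$. Repeating this, a walk started in $(1+8\eta)R\le|x|\le\frac32R^5$ dies within $R^{3/2}$ steps with probability tending to one.

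By Donsker's theorem, a walk started in $B_{R^5}\setminus B_R$ fails to reach that region within $\eta R^2/2$ steps with probability $O(\sqrt\eta)$. Thus, for large $R$,
$$(S_1\mathcal G)^{\lfloor\eta R^2\rfloor}1=O(\sqrt\eta)\qquad\text{on }B_{R^5}\setminus B_R.\tag{3.7}$$

*Step 2: comparison with the walk stopped on leaving $B_R$.* Fix $T\ge1$ and put
$$\tau=\lfloor TR^2\rfloor,\qquad \|f\|_*=\sup_xe^{-|x|/R^2}|f(x)|,\qquad N_k=\|e^k\|_*+e^{-R^3/2}.$$
Let $\iota\ge0$ be the first time at which $Z_i\notin B_R$, and let $\mathcal Hf(x)=\mathbb E_x[f(Z_\tau);\iota>\tau]$. In Steps 2 and 3, $o(1)$ refers to $R\to\infty$ followed by $\eta\to0$, with $T$ fixed.

One step of $\mathcal G$ increases $\|\cdot\|_*$ by a factor of at most $1+C/R^2$. By (3.3), $z^*>1$ on $B_{(1+\eta)R}$, so $\Sigma_i=I$ there in (2.6). Since the kernels decay exponentially,
$$|e^{k+1}-\mathcal Ge^k|\le Ce^{-c\eta R}\|e^k\|_*\qquad\text{on }B_R.$$
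Use this relation along the walk until time $\iota$, and Lemma 2.1 afterwards. This gives
$$|e^{k+\tau}(x)-\mathcal He^k(x)|\le\mathbb E_x\Big[|e^k(Z_\tau)|\prod_{i=\iota}^{\tau-1}S_1(Z_i);\ \iota\le\tau\Big]+o(1)N_k.$$
By Donsker's theorem,
$$\sup_x\mathbb P_x(\tau-\eta R^2<\iota\le\tau)=o(1).\tag{3.8}$$
By (3.7) and (3.8), the paths in the expectation have total weight $o(1)$ when $|x|\le R^5/2$. Also $\mathbb E_xe^{2|Z_\tau|/R^2}\le C_Te^{2|x|/R^2}$, so the Cauchy–Schwarz inequality bounds the expectation by $o(1)e^{|x|/R^2}N_k$. For $|x|>R^5/2$, we use $|e^{k+\tau}|\le1$ and $\mathcal He^k=0$. Altogether,
$$\|e^{k+\tau}-\mathcal He^k\|_*\le o(1)N_k+e^{-R^3/2}.\tag{3.9}$$

*Step 3: the first mode persists.* Let $f$ be supported in $B_R$ with $|f|\le1$. By (3.8), ignoring exits during the last $\lfloor\eta R^2\rfloor$ steps changes $\mathcal Hf$ by $o(1)$. By (F2), those free steps replace $f$ by a Gaussian average, up to a uniform error $o(1)$. After rescaling by $R$, these averages form a bounded equi-Lipschitz family for fixed $\eta$, so Donsker's theorem applies to them uniformly.

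The Brownian analogue of (3.8) lets us restore the exits. Therefore $\mathcal Hf$ is uniformly within $o(1)$ of the Dirichlet heat flow of the rescaled $f$ on the unit disc at time $\kappa T$. Its eigenfunction expansion gives
$$\mathcal Hf=\rho\big(a(f)\varphi+O(e^{-cT})\big)+o(1),\qquad \rho=e^{-\kappa j_0^2T},\qquad a(f)=\frac{\langle f,\varphi\rangle}{\langle\varphi,\varphi\rangle}.$$
Given a small $\gamma$, choose $T$ large, then $\eta\le\gamma$ small, and then $n$ large. Together with (3.9), we obtain
$$\|e^{k+\tau}-\rho\,a(e^k)\varphi\|_*\le\gamma\rho N_k+e^{-R^3/2}.$$

Note that $\|\varphi\|_*=1$ and $|a(f)|\le C\|f\|_*$ with an absolute constant. Suppose that $N_k\le3a(e^k)$ and $a(e^k)\ge e^{-R^{5/2}}$. Then
$$a(e^{k+\tau})\ge(1-O(\gamma))\rho\,a(e^k),\qquad N_{k+\tau}\le(1+O(\gamma))\rho\,a(e^k)\le3a(e^{k+\tau}).$$
Both hypotheses hold at $k=0$. They persist for $k\le k_*=O(R^4)$, because there the recursion keeps $a(e^k)\ge e^{-CR^2}$. For multiples $k\le k_*$ of $\tau$ we conclude that
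$$\sum_{B_R}|e^k|\ge a(e^k)\ge\exp\{-(1+O(\gamma))\kappa j_0^2k/R^2\}.$$
Sum over the good windows and use (3.4). Since $\tau=o(k_*)$ and $\|e^k\|_1$ is nonincreasing, $\mathrm{IT}_{\rm err}(z^0)\ge(1-O(\gamma))k_*$. □

### 3.2. The case of the arctangent mapping

We now start from $z^0=0$, as in the experiments of [14].

**Theorem 3.3.** *Assume (2.1) and $M=\omega I$ with $\omega\ge4$. For both $\Phi=0$ and $\Phi=\arctan$,*
$$\mathrm{IT}_{\rm res}(0)/k_*\to1\qquad\text{and}\qquad\mathrm{IT}_{\rm err}(0)/k_*\to1\quad\text{in probability}.$$

*Proof.* Let $u^0=0$ and $u^{t+1}=(Pu^t-q/\omega)^+$. This sequence increases and stays below $z^*$. Since $0\le\Phi(u^t)\le u^t$, the term $\Phi(z^k)$ never changes a maximum in (2.3), and $z^k=u^{k(J+1)}$. The upper bounds thus follow from the proof of Theorem 3.1 and (3.5). For the lower bounds we count sweeps, as in Remark 2.1.

Put $\Delta^t=u^{t+1}-u^t$. Then $0\le\Delta^{t+1}\le P\Delta^t$, with equality in the second inequality where $u^{t+1}>0$. In particular, $\Delta^t\le1$. Where $u^t>0$ we have $Au^t+q=-\omega\Delta^t$. Hence
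$$\mathrm{RES}(u^t)=\omega\sum_xg(u^t(x))\Delta^t(x),\qquad \|u^t-z^*\|_1\ge\sum_x\Delta^t(x).\tag{3.10}$$

Consider a good window. By (3.3), $(\zeta-u^{t+1})^+\le P_{B_r}(\zeta-u^t)^+$. Since $\|P_{B_r}\|\le1-c/R^2$, we get $u^t\ge3$ on $B_R$ for $t\ge R^3$, after enlarging $R_0$ if necessary.

At the first time $t_1$ with $\min_{B_R}u^{t_1}\ge1$, some $x\in B_R$ has $u^{t_1}(x)\le2$. So $\Delta^{t_2}(x)\ge R^{-3}$ for some $t_2\in[t_1,R^3)$. From time $t_1$ on, $\Delta^{t+1}\ge P_{B_R}\Delta^t$ on $B_R$. The Perron vector of $P_{B_R}$, normalized to have maximum one, is at least $e^{-CR}$, because adjacent entries have ratio at most $\omega$. Pairing with it and using (F1), we find
$$\Delta^t(B_R)\ge\exp\{-CR-(1+\eta)\kappa j_0^2t/R^2\}\qquad(t\ge R^3).\tag{3.11}$$

Take $\eta=\gamma$. W.h.p. both quantities in (3.10) exceed $\varepsilon$ throughout the following three ranges.

- For $R_*^3\le t\le(1-C_1\gamma)k_*$, sum (3.11) over the good windows with $R=R_*$ and use (3.4).
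- For $R_0^3\le t<R_*^3$, take $R=\lfloor t^{1/3}\rfloor$. The sum over the good windows is at least $n^\eta e^{-C\sqrt\ell}$.
- For $1\le t<R_0^3$, note that w.h.p. at least $cn$ sites are centres of squares of side $2R_0^3+3$ on which $q\le-c$. At those sites $u^t$ and $\Delta^t$ are at least $c/\omega$. □

In the divisible sandpile on $\mathbb Z^2$, every site with mass above one shares its excess equally among its four neighbours in each round.

**Corollary 3.1.** *Let the initial masses be $1-q(x)$, with $q$ as in (2.1). The expected excess mass at the origin after $t$ rounds is $\exp\{-(1+o(1))\sqrt{\lambda_*\nu t}\}$.*

*Proof.* The excess is $4\Delta^t(0)$ with $\omega=4$; see [3, Lemma 3.1]. It depends only on the data within distance $t$, so we may compute it in a large square centred at the origin. There $\Delta^t\le(S_1\mathcal P)^{t+1}1$, because $\Delta^t$ is supported in $F$.

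Classify the origin as in the proof of Theorem 3.1, now with $V_i=i\gamma\sqrt t$. Lemmas 3.2 and 3.4 give the upper bound with exponent
$$\min_{V>0}\Big(\nu V+\frac{\lambda_*t}{4V}\Big)=\sqrt{\lambda_*\nu t}.$$
For the lower bound, take one window with $\pi R^2$ asymptotic to the minimizing $V$. Then use Lemma 3.6, (3.11) and translation invariance. □

The other splittings can overshoot at active sites, and the arctangent removes such an error only slowly. The next theorem does not require (2.2).

**Theorem 3.4.** *Assume (2.1), and suppose that the support of the law contains a neighbourhood of zero. Let $\Phi=\arctan$, $z^0=0$, $J\ge1$, $\omega,\alpha>0$ and $0<2\beta<\alpha\omega+4$. There is $c>0$ such that, w.h.p.,*
$$\|z^k-z^*\|_1\ge cn/\sqrt k\qquad\text{for all }k\ge1.$$
*In particular, $\mathrm{IT}_{\rm err}(0)\ge c^2(n/\varepsilon)^2$.*

*Proof. Step 1: a pattern that overshoots.* Put $a=\omega+4/\alpha$ and $b=\beta/\alpha$. Since $2b<a$, the kernel of $(\omega+\mathcal M)^{-1}$ decays exponentially. It propagates only to the right and upwards. Consider the first outer step on $\mathbb Z^2$. Here $y^0=-q/\omega$, and $f^i=y^i-y^0$ satisfies
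$$(\omega+\mathcal M)f^{i+1}=(\mathcal M-\omega)f^i+2(\omega-\mathcal A)(y^i)^+,\qquad f^0=0.$$
Take $y^0(0)=1$ and $y^0\le-K$ elsewhere. Choose $K\ge1$ so large that no other site becomes positive in $J$ steps. Then $f^i$ vanishes below row $-1$, and $\Gamma_i(t)=\sum_{r\ge0}f^i(r,-1)t^r$ obeys
$$\Gamma_{i+1}(t)=\Big(1-\frac{2\omega}{a-bt}\Big)\Gamma_i(t)+\frac{2y^i(0)^+}{a-bt}.$$
The leading pole term of $\Gamma_i$ is $2(-2\omega)^{i-1}(a-bt)^{-i}$. Therefore, for some $c_i>0$,
$$f^i(r,-1)\sim(-1)^{i-1}c_i\,r^{i-1}(b/a)^r\qquad(r\to\infty).$$

Let $i_0$ be the largest odd integer not exceeding $J$. Fix $r\ge2$ so that $x'=(r,-1)$ satisfies $f^{i_0}(x')>2\max_{i<i_0}|f^i(x')|$. Reset $y^0(x')=-\frac12f^{i_0}(x')$. This leaves $f^i$ unchanged for $i\le i_0$ and makes $y^{i_0}(x')>0$.

If $J$ is odd, put $x_*=x'$. If $J$ is even, put $x_*=(r,-2)$. In the even case $f^i(x_*)=0$ for $i<J$ and $f^J(x_*)=2y^{i_0}(x')/a>0$, and we reset $y^0(x_*)=-\frac12f^J(x_*)$. In both cases $q>0$ at $x'$ and $x_*$, while $y^J(x_*)>0$.

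Fix $q_0>0$ with $\mathbb P(q(x)\ge q_0)>0$. The first step is positively homogeneous in $q$. Scale the pattern by $s_0>0$ so that $\omega Ks_0\le q_0$ and the values of $q$ on the core $\{0,x',x_*\}$ lie in the support.

Let $E_0$ be the event that the core values lie in small neighbourhoods of these values. It has positive probability, and we may assume that $q(0)\ge-2\omega s_0$ and $q(x'),q(x_*)>0$ on it. Let $E_l$ be the event that $q\ge q_0$ at all other sites of $Q_l=[-l,l]^2$.

The value $y^J(x_*)$ is Lipschitz in $q$. The influence of distant data, and of the boundary of the grid, decays exponentially. So for large $l$, and in any translate of $Q_l$ inside $\Lambda$, the event $E_0\cap E_l$ forces $z^1(x_*)\ge c_*$ for a constant $c_*>0$.

*Step 2: the site $x_*$ is often active.* On $E_0\cap E_l$, the function
$$\bar z(x)=\frac{\omega s_0}2\,1_{\{0\}}(x)+\frac{q_0}4\sum_{i=1}^2\big((|x_i|-r-3)^+\big)^2$$
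satisfies $\mathcal A\bar z+q\ge0$ on $Q_l$ and vanishes at $x_*$. Put $h_l=\frac14q_0(l-r-3)^2$. By (F3), $z^*(x_*)=0$ whenever $z^*\le h_l$ on the outer boundary of $Q_l$.

Let $N=\lceil\ell\rceil$, and let $\hat z$ solve the LCP on $Q_N$ with zero boundary values and data $q-\bar q/2$. After scaling, Lemma 3.5 gives $\mathbb E\,\hat z(x)\le C$. Suppose that $Q_N$ lies in the grid and $\|z^*\|_\infty\le\ell^{3/2}$. Then (F3) gives, for large $n$,
$$z^*(x)\le\hat z(x)+\ell^{3/2}N^{-2}|x|^2\qquad\text{on }Q_N.$$
It therefore suffices to have the event $E'$ that $\hat z\le h_l-1$ on the outer boundary of $Q_l$.

By Markov's inequality, $\mathbb P(E')\ge1-C/l$. Fix $l$ so large that $\mathbb P(E_0\cap E')\ge\frac12\mathbb P(E_0)$. Both $E'$ and $E_l$ are increasing in $q$. Conditioning on the core and using (F4), we obtain $\mathbb P(E_0\cap E_l\cap E')\ge c$, uniformly in $n$. This event depends only on the data in $Q_N$. By Chebyshev's inequality, it occurs w.h.p. for at least $cn$ translates.

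*Step 3: slow decay.* W.h.p. at least $cn$ sites have $z^*(x)=0$ and $z^1(x)\ge c_*$. At each of them, (2.3) gives
$$z^{k+1}(x)\ge\arctan z^k(x)\ge\frac{z^k(x)}{\sqrt{1+z^k(x)^2}}.$$
Hence $z^k(x)\ge(c_*^{-2}+k-1)^{-1/2}$. Summation over these sites completes the proof. □

## 4. Discussions

The results are asymptotic, and we report no computations. They have three consequences for the choice of a method.

(a) For $\Phi=0$, the parameters affect $k_*$ only through $\kappa$, and the data affect it only through $\nu$. For example, if $q(x)=\pm1$ with $\mathbb P(q(x)=1)=p\in(\frac12,1)$, then $\nu=-\frac12\log(4p(1-p))$. The ratio between the worst-start counts of two methods is therefore asymptotically the same for every law satisfying (2.1).

(b) For this matrix, the parameters in [14] amount to $\omega=25/6$ for GMGS and $\omega=7$ for the modulus-based Gauss–Seidel method of [13]. With $J=3$, the values of $\kappa$ are about $1.213$ and $0.810$. So for $\Phi=0$ the gain is a factor of about $1.5$. Within (2.2), the largest value is $\kappa=\frac14+\frac J3$, attained by GMGS with $\omega=4$. GMJ with $\omega=4$ has $\kappa=\frac14+\frac J4$.

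(c) Let $\Phi=\arctan$ and $z^0=0$, and take a law as in Theorem 3.4. Then GMJ with $\omega=4$ reaches a fixed $\ell^1$ accuracy in order $\log^2n$ steps, whereas GMGS needs at least order $n^2$. No fixed scalar $\Omega_1,\Omega_2$ and no fixed number of inner steps removes this gap.

## 5. Conclusions

For the five-point Laplacian with $\Psi=0$ and data satisfying (2.1), we have determined how much a faster inner iteration gains. With the zero obstacle and parameters in (2.2), the gain is exactly the ratio of the values of $\kappa$. With the arctangent obstacle and the assumptions of Theorem 3.4, the faster inner iteration turns a polylogarithmic count into an at least quadratic one.

Outside the Jacobi case, the sharp lower bound is proved for the error test and the worst initial vector in $\mathcal B$. We have not proved it for $z^0=0$ or for the test RES. Sharp constants for over-relaxation and for nonzero $\Psi$ also remain open.
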